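# Collapse of cooperation and anomalous fluctuations in asynchronous learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who learn a game from batches of $N$ observations make sampling errors, and near a stable fixed point these sustain cycles of amplitude $N^{-1/2}$. Galla derived this law for simultaneous updates, and found similar cycles in simulations where each player updates independently with probability $1/N$ per round. We show that the theory cannot be extended to this second protocol. Consider his iterated prisoner's dilemma at weak selection, with the ratio of memory loss to selection intensity in a certain interval. Synchronous learners started at the cooperative fixed point remain near it for $e^{cN}$ updates. Asynchronous learners reach defection in $O(N)$ updates on average, and then defect almost all the time. Near the lower end of the interval, collapse can take only $O(\ln N)$ updates. The limiting threshold for this is two thirds of the selection intensity that synchronous learning tolerates. In matching pennies, with small selection intensity $\beta$ and memory loss $\ell\beta^2$, the mean-square fluctuation is of order $(\ln N)/N$ for $\ell>1$. It decays with an exponent close to $4\ell-3$ for $3/4<\ell<1$, and does not decay for $1/2<\ell<3/4$. Deterministic synchronous learning converges globally in all three cases.

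## I. Introduction

Dynamical theories of games often begin with a deterministic limit and treat chance as a correction. In evolutionary game theory the small parameter is the inverse population size. Finite populations playing the iterated prisoner's dilemma with always cooperate (ALLC), always defect (ALLD) and tit-for-tat (TFT) are known to cycle between cooperation and defection [1].

Galla [2,3] developed a parallel theory for two players who adapt by experience-weighted attraction learning [4]. The population size is replaced by the number $N$ of rounds observed between updates. An expansion about a stable fixed point then predicts Gaussian cycles of amplitude $N^{-1/2}$. Escape from such fixed points was studied in [5], again with simultaneous updates.

Real players need not share a clock. An appendix of [3] therefore lets each player update with probability $1/N$ after each round. From a simulation at $N=10$ it concludes that the picture of coherent cycles is unchanged. Our goal is to decide whether the theory for large $N$ carries over as well.

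Timing is known to matter in other models. Huberman and Glance [6] found by simulation that asynchrony removes cooperation from a spatial prisoner's dilemma. More recent work treats asynchronous price updates by Q-learners [7], and instability caused by Poisson gradient arrivals [8]. We know of no analysis of the asynchronous protocol of [3] at large batch size.

Our first main result is that this protocol can replace long-lived cooperation by defection, for exactly the payoffs of [3]. Our second is that the $N^{-1/2}$ law fails at every stable spiral fixed point, as defined below. In matching pennies at weak selection we compute the law that replaces it.

The general link between random linear growth and power laws is classical. It goes back to Kesten [9] and Baxendale and Stroock [10], and Ashwin and Stone [11] found algebraic scaling of the variance with the noise level near blowout bifurcations. Our arguments also follow the ideas of uniform growth for irreducible matrix products [12], persistence under random switching [13] and weak-disorder expansions [14]. We prove the versions needed here directly.

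## II. Model

Alice and Bob have payoff matrices $\Pi_A$ and $\Pi_B$. In the prisoner's dilemma of [3], with strategies ordered ALLC, ALLD, TFT, both equal

$$\Pi=\begin{pmatrix}3&0.1&3\\5&1&1.4\\2.92&0.83&2.92\end{pmatrix}.$$

Alice plays action $i$ with probability $x_i\propto e^{\beta A_i}$. At an update she replaces her attractions $A$ by $(1-\lambda)A+\Pi_A\hat p$. Here $\hat p$ is the empirical distribution of Bob's actions since her previous update, and $0<\lambda<1$ is the memory loss.

Put $\phi=1-\lambda$ and $\theta=\lambda/\beta$. We take attractions of the form $A=\Pi_Ap/\lambda$, where the *belief* $p$ is a probability vector. Then

$$p\mapsto\phi p+\lambda\hat p,\qquad x=\Psi_A(p),\qquad \Psi_A(p)_i\propto e^{(\Pi_Ap)_i/\theta}.\tag{1}$$

Bob has belief $q$ and mixed strategy $y=\Psi_B(q)$.

In *synchronous* learning both players update every $N$ rounds. The limit $N\to\infty$ is the deterministic map

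$$(p,q)\mapsto\big(\phi p+\lambda\Psi_B(q),\ \phi q+\lambda\Psi_A(p)\big).\tag{2}$$

In *asynchronous* learning each player updates independently with probability $1/N$ after each round. Ref. [3] specifies that all rounds since the player's last update are used. We average over them, as in (1). We count time in *updates*, meaning rounds after which at least one player updates.

Call a fixed point of (2) a *spiral* if the deviations of the two beliefs can be identified linearly with real subspaces of $\mathbb C$, so that $\lambda D\Psi_A$ and $\lambda D\Psi_B$ both become multiplication by the same non-real number $\mu$. This covers cyclic $2\times2$ games. It also covers symmetric fixed points of symmetric $3\times3$ games at which $D\Psi$ has non-real eigenvalues. The spiral is *stable* if $|\phi\pm\mu|<1$.

Starting at the fixed point, we measure the fluctuations over $T$ updates by

$$V_N(T)=\frac1T\sum_{k=1}^T\mathbb E\big(|x(k)-x^*|^2+|y(k)-y^*|^2\big).$$

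Constants $c,C>0$ may depend on the game, $\beta$ and $\lambda$, but not on $N$ or $T$. All statements about batches are for sufficiently large $N$.

Asynchronous learning is a Markov chain. Let $z_1$ be the belief deviation of the player who updated last, and $z_2$ that of the other player. The latter holds a pending batch of $Ns$ rounds. Let $\mu z_3$ be $\lambda$ times the deviation of its empirical distribution, with $z_3=0$ if $s=0$. The state consists of $Z=(z_1,z_2,z_3)$, $s$ and the identity of the last player to update.

Suppose the next update comes after $Ng$ rounds. We call $g$ the *gap*. Let $\mu\hat z_i$ be $\lambda$ times the deviation of the empirical play of the holder of $z_i$ during this gap. Then $\hat z_i=F(z_i)+\xi_i$, where $F(z)=z+O(|z|^2)$ depends on the player and $\xi_i$ is a centred sampling error.

Put $w=g/(s+g)$. If the same player updates again (a *repeat*),

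$$Z'=\big(\phi z_1+\mu\hat z_2,\ z_2,\ (1-w)z_3+w\hat z_1\big),\qquad s'=s+g.\tag{3}$$

If the other player updates (a *switch*),

$$Z'=\big(\phi z_2+\mu[(1-w)z_3+w\hat z_1],\ z_1,\ \hat z_2\big),\qquad s'=g.\tag{4}$$

Both update together with probability $1/(2N-1)$.

The *linear model* sets $\hat z_i=z_i$, chooses repeats and switches by a fair coin, and uses independent exponential gaps of mean $1/2$. Its first $n$ steps define a random matrix $M_n$ on $\mathbb C^3$. Using the maximum norm, put

$$L_n=\sup_s\mathbb E_s\ln\|M_n\|,\qquad U_n=\sup_s\mathbb E_s\|M_n\|^\kappa .$$

Subadditivity gives the growth rates per $N$ rounds,

$$\gamma=\lim_n\frac{2L_n}{n},\qquad \Lambda(\kappa)=\lim_n\frac{2\ln U_n}{n}.$$

The function $\Lambda$ is convex, with $\Lambda(0)=0$.

## III. Results and Discussion

We begin with the prisoner's dilemma. Appendix F constructs a number $\theta_H\in(0.021,0.031)$ and, for $\theta_H<\theta\le1/30$, a symmetric spiral at which ALLD has probability below $0.12$. We call it the *cooperative fixed point*. It is stable exactly when $\beta<\beta_s(\theta)$. Here $\beta_s(\theta)>0$ tends to zero as $\theta\downarrow\theta_H$, and $\beta_s(1/30)>0.08$.

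We say that the players *defect* when both give ALLD probability above $0.97$.

**Theorem 1.** *In the prisoner's dilemma, let $\theta_H<\theta\le1/30$, $\beta<\beta_s(\theta)$ and $\lambda\le5\cdot10^{-4}$.*

*(a) Synchronous learners started at the cooperative fixed point stay in any given neighbourhood of it for $e^{cN}$ updates, with probability at least $1-e^{-cN}$. Here $c$ depends on the neighbourhood.*

*(b) From any state, asynchronous learners reach defection after $O(N)$ updates on average. The expected fraction of the first $T$ updates at which they do not defect is $O(1/N+N/T)$.*

*(c) Fix $t\in(0,1)$, put $\beta=t\beta_s(\theta)$, and take $\theta$ sufficiently close to $\theta_H$. Start asynchronous learning at the cooperative fixed point. If $t>2/3$, defection is reached within $C\ln N$ updates with probability at least $c$. If $t<2/3$, the probability of reaching it within $N^c$ updates tends to zero.*

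Parts (a) and (b) apply, for example, at $\beta=0.01$ and $\lambda=1/3000$.

Two mechanisms are at work. Part (b) uses the occasional very short batch: one suffices to reach defection, whereas leaving it requires two unrepresentative batches close together. The fast collapse in (c) uses no short batches. There the timing of the updates makes the fixed point unstable.

The same mechanisms determine the size of the cycles. At a stable spiral, synchronous learning has $V_N(T)\asymp1/N$ for $T\le e^{cN}$ (Appendix A), in agreement with [3]. Write $e_N=N^{-\kappa/2}$ for $0<\kappa<2$, and $e_N=(\ln N)/N$ for $\kappa=2$.

**Theorem 2.** *Asynchronous learning at a stable spiral satisfies the following bounds.*

*(a) $V_N(T)\ge c(\ln N)/N$ for all $T$.*

*(b) If $0<\kappa<2$ and $\Lambda(\kappa)>0$, then $V_N(T)\ge cN^{-\kappa/2}$ for $T\ge N$.*

*(c) If $\gamma>0$, then $V_N(T)\ge c$ for $T\ge C\ln N$.*

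*(d) If $0<\kappa\le2$ and $\Lambda(\kappa)<0$, then $V_N(T)\le CTe_N$. If the fixed point also attracts every orbit of (2), then $V_N(T)\le Ce_N$.*

The lower bounds do not require a competing attractor. Matching pennies, with payoffs $\pm1$, shows that each of them is attained, up to $N^{o(1)}$ in the case of (b).

**Theorem 3.** *In matching pennies, fix $\ell>1/2$, put $\lambda=\ell\beta^2$, and take $\beta$ sufficiently small. The uniform fixed point is a stable spiral and attracts every orbit of (2). For asynchronous learning, uniformly in $T\ge N$,*

$$V_N(T)\ \begin{cases}\asymp(\ln N)/N,&\ell>1,\\ =N^{-\alpha+o(1)},&3/4<\ell<1,\\ \asymp1,&1/2<\ell<3/4.\end{cases}$$

*The exponent $\alpha=\alpha(\beta,\ell)$ tends to $4\ell-3$ as $\beta\to0$.*

The numbers $2/3$ and $3/4$ have a common origin. At weak selection and close to the stability boundary, synchronous deviations grow at approximately the rate $|\operatorname{Re}\mu|-\lambda+\frac12(\operatorname{Im}\mu)^2$. The last term reflects the age of the observations in a batch. Asynchronous learning has the same term, and the random order of updates adds a further $\frac14(\operatorname{Im}\mu)^2$. Larger batches do not reduce this addition.

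To summarise, the update schedule is an essential assumption of the batch-size expansion. With independent clocks, fluctuations at a stable spiral are larger by a factor that diverges with $N$, and the deterministic map can give the wrong prediction about cooperation. These conclusions concern large $N$ at fixed parameters. They do not contradict the simulation in [3], which uses $N=10$ and $\theta=0.1$.

## Appendix

### A. One-step estimates

At a spiral, $D\Psi$ is injective. Payoff differences therefore determine the belief, and $\Psi$ is bi-Lipschitz on the simplex. In particular $|F(z)|\asymp|z|$.

Every action has probability at least $c$, so the conditional variance of $\xi_i$ is of order $1/(Ng)$. The integer $Ng$ is geometric with mean of order $N$. Summing over it gives

$$\mathbb E|\xi_i|^\kappa\le Ce_N,\qquad \mathbb E|\xi_i|^2\ge c(\ln N)/N.$$

Hoeffding's inequality also gives $\mathbb P(|\xi_i|>\delta)=O(1/N)$ for fixed $\delta>0$.

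For synchronous learning, choose a norm in which (2) contracts near the fixed point. A small ball cannot be left unless a sampling error exceeds a fixed threshold. This has probability at most $e^{-c'N}$ per update, which proves Theorem 1(a). Inside the ball, contraction and errors of variance $\asymp1/N$ give $V_N(T)\asymp1/N$ for $T\le e^{cN}$.

For asynchronous learning define

$$|Z|_s=\max\big(|z_1|,|z_2|,\min(s,1)|z_3|\big),\qquad G(g)=(1+g)(1+1/g).$$

We have $s'\ge g$ and

$$\frac{\min(s,1)}{1+g}\le1-w\le\min(s,1)(1+1/g).$$

Hence a repeat or switch without sampling errors satisfies

$$|Z'|\le C|Z|,\qquad |Z'|\le CG(g)|Z|_s,\qquad |Z|_s\le CG(g)|Z'|_{s'}.\tag{5}$$

For the last bound, solve (3) or (4) for $z_1$, $z_2$ and $(1-w)z_3$. The linear model also satisfies (5), with $C=O(1/|\mu|)$ when $\lambda,|\mu|\le1/2$.

Write $r_k=|Z_k|_{s_k}$. We use three facts, each uniform in the initial state.

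**(A1)** Fix $n$. Learning can be coupled to the linear model so that $(r_n-|M_nZ_0|_{s_n})/r_0\to0$ in probability as $r_0\to0$ and $\sqrt N r_0\to\infty$. Each process uses its own $s_n$.

To see this, couple the gaps so that they converge, and the update types so that they agree with probability tending to one. Both $w$ and $(1-w)/\min(s,1)$ are continuous in $g>0$, uniformly in $s$. Sampling errors are of order $N^{-1/2}$ in probability, and nonlinear errors are of order $r_0^2$.

**(A2)** For each $L$, $\mathbb P(r_1\ge2L/\sqrt N)\ge c(L)>0$ for large $N$. This is the Berry–Esseen theorem, applied to $\xi_2$ in a repeat with $g\in[1,2]$.

**(A3)** If $r_0>\delta$, then with probability at least $c$ a belief deviates by at least $c\delta$ at time $0$ or $1$. Indeed, if $z_1$ and $z_2$ are small, a switch with $g\in[1,2]$ and small errors transfers $z_3$ to the first coordinate.

### B. Growth in every direction

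This subsection concerns the linear model. The constants $K$ are finite, and are $O(\ln(1/|\operatorname{Im}\mu|))$ when $\lambda,|\mu|\le1/2$.

**Lemma 1.** *Let $W$ be the product of six switches with initial value $s=g_0$ and gaps $g_1,\dots,g_6$. Fix $g_0,g_6>0$, a matrix $Q$ and a vector $v$. Averaging over $g_1,\dots,g_5$,*

$$\mathbb E\ln|QWv|\ge\ln(\|Q\||v|)-\ln G(g_0)-\ln G(g_6)-K.$$

*Proof.* A switch has matrix $(1-w)S_0+wS_1$, where

$$S_0=\begin{pmatrix}0&\phi&\mu\\1&0&0\\0&1&0\end{pmatrix},\qquad E=S_1-S_0=\mu ef,\qquad e=(1,0,0)^{\mathsf T},\quad f=(1,0,-1).$$

The columns $e,S_0e,S_0^2e$ have determinant $1$. The rows $f,fS_0,fS_0^2$ have determinant $\lambda^2-\mu^2$, of modulus at least $|\operatorname{Im}\mu|^2$. Also $\det S_0=\mu$ and $E^2=\mu E$.

Let $\psi$ be the largest row of $Q$. By these determinant bounds there are $i,j\in\{0,1,2\}$ with

$$|\psi S_0^iE^{5-i-j}S_0^{j+1}v|\ge e^{-K}\|Q\||v|.$$

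Expand this product into words of length six in $S_0,S_1$. Each word has rightmost letter $S_0$. Since $ES_0E=0$, we have $S_0^3=S_1S_0^2+S_0^2S_1-S_1S_0S_1$, which we apply to the left half of the word $S_0^6$. Thus, after enlarging $K$, the bound holds for some nonconstant word with rightmost letter $S_0$.

Now $W$ is the product of the matrices $(g_{j-1}S_0+g_jS_1)/(g_{j-1}+g_j)$. In its numerator, the word $S_{\epsilon_6}\cdots S_{\epsilon_1}$ carries $g_j$ to the power $1+\epsilon_j-\epsilon_{j+1}$, for $1\le j\le5$. These powers identify a nonconstant word uniquely. So the numerator of $\psi Wv$, as a polynomial in $g_1,\dots,g_5$, has a coefficient of modulus at least $e^{-K}\|Q\||v|\,g_0\min(1,g_6)$.

For a polynomial of bounded degree in these variables, the mean logarithm of its modulus is at least the logarithm of the modulus of any coefficient, minus a constant. In one variable this follows by factorising and using $\mathbb E\ln|g-\zeta|\ge\ln(1+|\zeta|)-C$. One then iterates over the variables. Finally, bound each denominator by $(1+g_{j-1})(1+g_j)$. ∎

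**Lemma 2.** *Put $X_n=\ln(|M_nz|_{s_n}/|z|_s)$. The following hold uniformly in $s$ and in $z$ with $|z|_s>0$.*

*(i) $\mathbb EX_n\ge L_n-K$, and $n\gamma/2\le L_n\le n\gamma/2+K$.*

*(ii) If $\Lambda(\kappa)>0$, there are $n,B$ with $\mathbb E\min(B,e^{\kappa X_n})\ge4$.*

*Proof.* (i) Let $\tau$ be the first time at which seven consecutive switches are completed. It is independent of the gaps and has finite mean. If $\tau\le n$, write $M_n=QWM_{\tau-6}$. Neither outer factor depends on the first five gaps of $W$.

By (5), the steps before $W$ lower the logarithm by at most $\sum_{j\le\tau}\ln(CG(g_j))$. Lemma 1 handles $W$. Passing to $|\cdot|_{s_n}$ costs at most $\ln G(g_n)$.

For any other initial $s$, the same types and gaps give the same $Q$, and a full product of norm at most $C^\tau\|Q\|$. If $\tau>n$, (5) gives both comparisons with $Q=I$. Taking expectations proves the first inequality. Iterating it over blocks of length $n$ gives $L_n-K\le n\gamma/2$. The remaining inequality is subadditivity.

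(ii) Let the initial $s$ be exponential with mean $1/2$, and put

$$\hat U_j=\mathbb E\big[\|M_j\|^\kappa;\ 1/L\le s\le L,\ g_j\ge1/L\big].$$

Because $\phi<1$, any run of repeats followed by one switch has bounded norm. After that switch $s$ is exponential. The events omitted from $\hat U_j$ contribute at most $\eta_L\max_{i\le j}U_i$, where $\eta_L\to0$ as $L\to\infty$. Therefore

$$U_n\le C\Big(1+\max_{1\le j<n}\hat U_j+\eta_L\max_{j<n}U_j\Big).$$

Fix $L$ with $C\eta_L<1/2$. Since $U_n$ is unbounded, so is $\hat U_j$.

Take $n=j+7$. Restrict to the event that the first seven steps are switches, $g_1\in[1,2]$, $g_7\in[1/L,L]$ and $g_n\ge1/L$. On this event $e^{\kappa X_n}$ is bounded. By Lemma 1 and Jensen's inequality, its integral over the event is at least $c\hat U_j$. Choose $j$ to make this at least $4$. ∎

### C. Bounds on the fluctuations

We prove Theorem 2. Let $P$ be the transition operator of asynchronous learning.

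*(a)* A repeat has probability at least $1/3$ and adds the centred error $\mu\xi_2$ to a belief. Its variance is at least $c(\ln N)/N$.

*(b)* Put $r_*=L/\sqrt N$. By Lemma 2(ii) and (A1), we can choose $n,L,\delta$ so that $\mathbb Er_n^\kappa\ge2r_0^\kappa$ whenever $r_*\le r_0\le\delta$. Hence $f=(r^\kappa-r_*^\kappa)_+$ satisfies

$$P^nf\ge2f-C\mathbf 1_{r>\delta}$$

at every state. By (A2), $\mathbb Ef_k\ge cN^{-\kappa/2}$ for $k\ge1$. Summing over time,

$$C\sum_{k=1}^{T-1}\mathbb P(r_k>\delta)\ge c(T-1)N^{-\kappa/2}-Cn.$$

For $T\ge N$ the claim follows from (A3).

*(c)* Lemma 2(i) gives an $n$ with $\mathbb EX_n\ge1$. By (5), $|X_n|\le\sum_{j\le n}\ln(CG(g_j))$, which has a finite exponential moment. Thus $\mathbb Ee^{-\varepsilon X_n}\le1-\varepsilon/2$ for some $\varepsilon\in(0,1/2)$, uniformly in the initial state.

Let $\hat r=\max(r,r_*)$, with $L\ge1$. At a repeat or switch, (5) gives

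$$\hat r_0/\hat r_1\le CG(g)\big(1+\sqrt N(|\xi_1|+|\xi_2|)\big).$$

At a simultaneous update the ratio is at most $C\sqrt N$. It follows that

$$\mathbb E(\hat r_0/\hat r_1)^{1/2}\le C\,\mathbb EG(g)^{3/4}+C,$$

which is bounded independently of $N$ and $L$. By the Markov property, $(\hat r_0/\hat r_n)^\varepsilon$ is uniformly integrable.

Put $f=\hat r^{-\varepsilon}$. For suitable $L$ and $\delta$, (A1) now gives $P^nf\le(1-\varepsilon/4)f$ on $r_*\le r\le\delta$. On $r<r_*$ the function $f$ is maximal, and (A2) gives $P^nf\le(1-c)f$. On $r>\delta$ we have $P^nf\le C$.

So $P^nf\le(1-c)f+C$ everywhere. Since $f\le N^{\varepsilon/2}$, we get $\mathbb Ef_k\le C$ for $k\ge C\ln N$. Markov's inequality gives $\mathbb P(r_k>\delta')\ge1/2$ for a fixed $\delta'>0$. Now apply (A3).

*(d)* Choose $n$ with $U_n\le1/8$. Let $\bar Z_n$ be the trajectory with the same update times and no sampling errors. The steps are uniformly Lipschitz, so $\mathbb E|Z_n-\bar Z_n|^\kappa\le Ce_N$. The coupling in (A1) and bounded convergence give $\mathbb E|\bar Z_n|^\kappa\le|Z_0|^\kappa/4$ for $|Z_0|\le\delta$, if $\delta$ is small.

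Thus $f=\min(|Z|,\delta)^\kappa$ satisfies

$$P^nf\le\tfrac12f+Ce_N\ \text{ on }|Z|\le\delta,\qquad P^nf\le f+Ce_N\ \text{ everywhere}.\tag{6}$$

Also $\mathbb Ef_k\le Ce_N$ for $k<n$, and $|Z|^2\le Cf$. This proves the first bound.

For the second, consider consecutive switches whose gaps lie alternately in $[\eta,2\eta]$ and $[1,2]$. After the first switch, their weights $w$ are alternately $1-O(\eta)$ and $O(\eta)$. Each pair therefore reproduces one step of (2), up to $O(\eta)$ and sampling errors.

Convergence to a stable, globally attracting fixed point is uniform on the compact state space. Hence for some $j$ and $\eta$ we obtain $\mathbb P(|Z_{jn}|\le\delta/2)\ge c$ from every state. Together with (6), this gives $P^{jn}f\le(1-c')f+Ce_N$. Therefore $\sup_k\mathbb Ef_k\le Ce_N$. ∎

We also note that **$\gamma<0$ implies $\Lambda(\kappa)<0$ for small $\kappa>0$.** Choose $n$ with $L_n\le-1$ and expand $\mathbb E\|M_n\|^\kappa$ in $\kappa$, using (5) to bound the remainder.

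### D. Growth rate at weak selection

Let $a,b$ be Alice's and Bob's coordinates in the linear model. Alice's update is $a\mapsto\phi a+\mu\bar b$, where $\bar b$ is the time average of $b$ over her batch. Put $\sigma_k=1$ if update $k$ is Alice's, and $\sigma_k=-1$ if it is Bob's.

Suppose Bob's increments within her batch are $\Delta b_j$, and occur at fractions $t_j$ of its length. Then

$$\bar b-b=-\sum_jt_j\Delta b_j.\tag{7}$$

Write $\chi_k=\sum_jt_j$ for the batch ending at update $k$, whichever player it belongs to. Given the number of terms, exchangeability of the gaps makes the mean of $\chi_k$ half that number. Starting from $s=0$, this gives

$$\mathbb E\chi_k=\tfrac12-2^{-k},\qquad \mathbb E\sigma_k\chi_k=0.$$

Call a probability *negligible* if it is smaller than every power of $\beta$. Over polynomially many steps, a run of more than $m=\lceil\ln^2\beta\rceil$ updates by one player has negligible probability. By (5) and the Cauchy–Schwarz inequality, negligible events can be ignored when computing mean logarithms.

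**Lemma 3.** *Let $\lambda=\beta\theta$ and $\mu=\beta(\rho+i\omega)$, with $(\theta,\rho,\omega)$ in a compact subset of $(0,\infty)^3$. Put $\nu=\mu-\lambda$. As $\beta\to0$,*

$$\gamma=\operatorname{Re}\big(\nu-\tfrac12\mu\nu-\tfrac14\nu^2\big)+o(\beta^2).$$

*Proof.* Start from $Z=(1,1,1)$ and $s=0$, and take $n=\lceil\beta^{-5/2}\rceil$ steps. Put $u=a+b$, $d=(a-b)/u$ and $\Delta_k=u_k/u_{k-1}-1$. Stop if a run exceeds $m$ or if $|d|>\beta^{1/3}$.

Before stopping, induction using (7) gives $\Delta_k=\nu/2+O(\beta^{4/3})$. Substituting this back into (7),

$$\Delta_k=\tfrac12\big(\nu-\sigma_k(\lambda+\mu)d_{k-1}-\mu\nu\chi_k\big)+O(m\beta^{7/3}).\tag{8}$$

The exact relation $d_k=(d_{k-1}+\sigma_k\Delta_k)/(1+\Delta_k)$ becomes

$$d_k=(1-\mu)d_{k-1}+\tfrac12\sigma_k\big(\nu+(\lambda+\mu)d_{k-1}^2\big)+O(m\beta^2).$$

Since $|1-\mu|\le1-c\beta$, the variable $d_k$ is $O(m\beta)$ plus a sum of martingale differences whose squared bounds total $O(\beta)$. By Azuma's inequality, stopping has negligible probability.

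Now $\ln(1+\Delta_k)=\Delta_k-\nu^2/8+O(\beta^{7/3})$. The term containing $\sigma_k$ in (8) has mean zero. Hence

$$\mathbb EX_n=\tfrac n2\operatorname{Re}\big(\nu-\tfrac12\mu\nu-\tfrac14\nu^2\big)+O(1+nm\beta^{7/3}).$$

For this initial vector $\mathbb EX_n\le L_n$. Lemma 2(i) therefore gives $|\mathbb EX_n-n\gamma/2|=O(\ln(1/\beta))$, which completes the proof. ∎

### E. Matching pennies

We prove Theorem 3. In the real coordinates $a=(p_1-p_2)/\theta$ and $b=(q_2-q_1)/\theta$, the map (2) is

$$a'=\phi a+\beta\tanh b,\qquad b'=\phi b-\beta\tanh a,\qquad |a|,|b|\le\beta/\lambda.$$

The coordinates $a$ and $-ib$ exhibit a spiral with $\mu=i\beta$. It is stable for $\ell>1/2$ and small $\beta$.

Put $H=\ln\cosh a+\ln\cosh b$ and $Y=a\tanh a+b\tanh b$. We have $\tanh^2a\le a\tanh a$ and $a^2\le(1+|a|)a\tanh a$. So one step has length at most

$$\big(\beta+\lambda\sqrt{1+\beta/\lambda}\big)\sqrt Y=(1+o(1))\beta\sqrt Y.$$

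The Hessian of $H$ is at most the identity. Thus $H'-H\le-(\ell-\frac12-o(1))\beta^2Y$, which proves global attraction.

**Lemma 4.** *For fixed $\ell$ and $\kappa>0$, as $\beta\to0$,*

$$\gamma/\beta^2\to\tfrac34-\ell,\qquad \Lambda(\kappa)/\beta^2\to\Lambda_0(\kappa):=\kappa(\tfrac34-\ell)+\kappa^2/8.$$

*Proof.* The linear model is the complexification of the real system with updates $a\mapsto\phi a+\beta\bar b$ and $b\mapsto\phi b-\beta\bar a$. It has the same growth rates, so we work with real states.

Write $\zeta=a+ib=|\zeta|e^{i\vartheta}$. Consider a block of $n=\lceil t/\beta\rceil$ steps, with $t$ fixed, starting from any $s$ and from $|z_3|\le4|\zeta|$. The initial pending batch changes one increment by a relative amount $O(\beta)$ and a subsequent one by $O(\beta^2)$. Apart from this, and outside a negligible event, (7) and Taylor expansion give

$$\Delta\ln|\zeta|=\frac{\sigma\beta}2\sin2\vartheta+(\beta^2\chi-\lambda)\frac{1+\sigma\cos2\vartheta}2+\frac{\beta^2}4\big(1-\sigma\cos2\vartheta-\sin^22\vartheta\big)+O(m^2\beta^3),$$

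$$\Delta\vartheta=-\frac\beta2+\frac{\sigma\beta}2\cos2\vartheta+O(m\beta^2).$$

Azuma's inequality gives $\vartheta_k=\vartheta_0-\beta k/2+O(\beta^{1/3})$, again outside a negligible event.

The first term of $\Delta\ln|\zeta|$ is a martingale difference. In its variance, and in the other terms, we may substitute the deterministic phase. The sums of $\cos(4\vartheta_0-2\beta k)$ are $O(1/\beta)$, independently of $t$. For $X=\ln|\zeta_n/\zeta_0|$, restricted to the non-exceptional event, we obtain

$$\mathbb EX=\tfrac12n\beta^2(\tfrac34-\ell)+O(\beta),\qquad \mathbb EX^2=\tfrac18n\beta^2+O(\beta),\qquad \mathbb E|X|^3=o(\beta).$$

For $\beta$ small enough depending on $t$, the constants in $O(\beta)$ are independent of $t$. Since $\|M_n\|\le(1+\beta)^n$ is bounded,

$$\mathbb E|\zeta_n/\zeta_0|^\kappa=1+\tfrac12n\beta^2\Lambda_0(\kappa)+O(\beta).\tag{9}$$

Outside a negligible event the block ends with $|z_3|\le2|\zeta|$. Iterating (9) therefore gives $\Lambda/\beta^2\ge\Lambda_0-O(1/t)$.

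For the upper bound, use the norm $\max(|\zeta|,|z_3|/2)$ and start from a unit vector. If $|\zeta|\ge1/2$, then (9) applies. Otherwise the state is a convex combination of two states with $|\zeta|=1/2$. Its final norm is then bounded, and is at most $3/4$ with probability $1-o(1)$. In both cases the $\kappa$-th moment of the final norm is at most the right side of (9). Iterate, and let $\beta\to0$ and then $t\to\infty$.

For $\gamma$, sum the formula for $\mathbb EX$ over $\lceil\beta^{-3/2}\rceil$ blocks. Then apply Lemma 2(i) as in Lemma 3. ∎

If $\ell>1$, then $\Lambda(2)<0$, and parts (a) and (d) of Theorem 2 apply. If $\ell<3/4$, then $\gamma>0$, and part (c) applies. If $3/4<\ell<1$, convexity and Lemma 4 show that $\Lambda$ has a unique positive zero $2\alpha$, which tends to $8\ell-6$. Apply parts (b) and (d) with $\kappa$ approaching $2\alpha$ from either side. This proves Theorem 3. ∎

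### F. The cooperative fixed point

In the prisoner's dilemma, $\Psi(x)\propto(e^{u/\theta},e^{v/\theta},1)$, where

$$u=0.08-0.81x_2,\qquad v=2.08x_1+0.17x_2-1.52x_3.$$

At a point whose image under $\Psi$ is $x$, direct differentiation gives

$$\operatorname{tr}(\theta D\Psi)=x_2(1.69x_3-1.1x_1),\qquad \det(\theta D\Psi)=2.916\,x_1x_2x_3.\tag{10}$$

From now on write $D=x_2$ and $R=x_1/x_3$. The equation $\Psi(x)=x$ is equivalent to

$$D=\frac{0.08-\theta\ln R}{0.81},\qquad x_3(2.08R-1.52)+0.17D+\theta\ln(x_3/D)=0.$$

For $0\le\theta\le1/30$ and $0.65\le R\le0.75$, the first equation gives $0.0987\le D\le0.1165$. The left side of the second is positive at $R=0.75$. At $R=0.65$ it is at most $-0.089+0.020+0.058<0$. So there is a solution between these values, and none at either end.

Throughout this range, (10) gives $\operatorname{tr}>0$ and $\operatorname{tr}^2/(4\det)<0.05$. The eigenvalues of $\theta D\Psi$ are therefore $\rho\pm i\omega$, with

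$$\pi/3<\arg(\rho+i\omega)<\pi/2.\tag{11}$$

In particular $\theta$ is never an eigenvalue. The implicit function theorem gives a continuous branch of solutions on $[0,1/30]$. For $\theta>0$ these are spirals with $\mu=\beta(\rho+i\omega)$.

The same bounds give $\omega^2<0.067$ and

$$\rho=\frac{D(1-D)(1.69-1.1R)}{2(1+R)}\in(0.021,\,0.0305).$$

Let $\theta_H$ be the largest solution of $\rho(\theta)=\theta$ on the branch. For $\theta>\theta_H$ we have $\theta>\rho$, and the condition $|\phi\pm\mu|<1$ becomes

$$\beta<\beta_s(\theta)=\frac{2(\theta-\rho)}{(\theta-\rho)^2+\omega^2}.$$

This has the properties stated in Section III.

If $\beta=t\beta_s$ and $\theta\downarrow\theta_H$, then $\operatorname{Re}\nu=-\beta^2\omega^2/(2t)+o(\beta^2)$. Lemma 3 yields

$$\gamma=\beta^2\omega^2\Big(\frac34-\frac1{2t}+o(1)\Big).\tag{12}$$

The leading term changes sign at $t=2/3$.

### G. Routes to defection

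Throughout this subsection $0.02\le\theta\le1/30$. If $p_2\ge0.97$, then $v\ge0.1193$ and $v-u\ge0.825$. Therefore

$$1-\Psi(p)_2\le e^{-3.579}+e^{-24.75}<0.028.\tag{13}$$

Let $\mathcal G$ be the open set of beliefs whose orbit under $\Psi$ enters $\{D>0.97\}$.

**Lemma 5.** *$\mathcal G$ is dense in the simplex.*

*Proof.* Consider an orbit $(D_n,R_n)$ outside $\mathcal G$.

If $D_n\le8/81$, then $R_{n+1}\ge1$. At that next point $v\ge0.17$ and $v-u\ge0.2$, so $D_{n+2}>0.99$. This is impossible, and hence $D_n>8/81$ for all $n$.

If $D_n\ge0.2$, then $R_{n+1}\le e^{-2.46}$, so $v_{n+1}\le1.4D_{n+1}-1.23$. But $D_{n+2}>8/81$ requires $v_{n+1}>\theta\ln(8/81)>-0.078$. Hence $D_{n+1}>0.8$. Two cases remain.

*The orbit stays in $8/81\le D\le0.2$.* After the first step, $e^{-4.1}\le R\le1$. By (10), the Jacobian determinant of $\Psi$ exceeds $2.916\cdot0.08\cdot0.016\cdot900>3$. The closed set of points with such orbits is mapped injectively into itself, so it has zero area.

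*The orbit eventually stays in $0.8\le D\le0.97$, $R\le e^{-17}$.* Here

$$R'=e^{u/\theta},\qquad \ln\frac{D'}{1-D'}=\frac v\theta-\ln(1+R'),\qquad \partial_Dv\ge1.68,\quad|\partial_Rv|\le0.72.$$

A tangent vector with $|\delta R|\le0.01|\delta D|$ has an image with $|\delta R'|\le10^{-5}|\delta D|$ and $|\delta D'|\ge1.4|\delta D|$. A segment of constant $R$ is therefore stretched until it leaves the region. So the closed set of points that stay there forever has empty interior. The same holds for its preimages, since $\Psi$ is a local diffeomorphism.

Baire's theorem completes the proof. ∎

Call a state *safe* if both beliefs and the pending batch give ALLD weight at least $0.971$.

Suppose one player has belief $p$ and the other makes a long run of updates, with gaps in $[1,2]$ and small sampling errors. The second player's belief ends arbitrarily close to $\Psi(p)$, whatever its initial value and pending batch. Alternating long runs thus follow the orbit of $\Psi$. By (13) and compactness:

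**(S)** If one belief lies in a given compact subset of $\mathcal G$, a safe state is reached within $C$ updates with probability at least $c$.

**Proof of Theorem 1(b).** By Lemma 5, for every $p$ there is a rational probability vector $\hat p$ with $\phi p+\lambda\hat p\in\mathcal G$. By compactness, finitely many choices of $\hat p$ suffice, with the resulting beliefs in a compact subset of $\mathcal G$.

With probability at least $c/N$, Alice updates twice in succession, and her second batch has the required bounded length and empirical distribution $\hat p$. By (S), a safe state is therefore reached from anywhere in $O(N)$ updates on average.

Now start in a safe state. While both beliefs give ALLD weight at least $0.97$, (13) lets us dominate the indicators of non-ALLD actions by independent Bernoulli variables of mean $0.028$. These can be taken independent of the clocks.

Call a batch *bad* if the mean of its Bernoulli variables exceeds $0.029$. For the pending batch, count only the new rounds. Each player's batches are independently bad, with probability at most $N^{-1}\sum_je^{-cj}=O(1/N)$.

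Choose $j_0$ with $\phi^{j_0}\le1/2$. As long as each player's bad batches are at least $j_0$ of that player's updates apart, the non-ALLD weight of each belief is at most

$$0.029+\frac{\lambda}{1-\phi^{j_0}}\le0.03.$$

The probability of a closer pair within $cN^2$ updates is at most $1/2$, if $c$ is small. So each visit to a safe state starts at least $cN^2$ updates of defection, with probability at least $1/2$.

Divide time into cycles, each consisting of a passage to a safe state and the following stay in defection. The expected number of cycles begun by time $T$ is $O(1+T/N^2)$. Each passage takes $O(N)$ updates on average. This proves (b). ∎

**Proof of Theorem 1(c).** If $t<2/3$, then $\gamma<0$ by (12), so $\Lambda(\kappa)<0$ for a small $\kappa$. By Theorem 2(d) and Markov's inequality, defection within $T$ updates has probability at most $CTV_N(T)\le CT^2N^{-\kappa/2}$. Take $T=\lfloor N^{\kappa/8}\rfloor$.

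If $t>2/3$, then $\gamma>0$. By Theorem 2(c), for every sufficiently small $\delta$, some belief deviates by more than $\delta$ within $C\ln N$ updates with probability at least $c$. With probability $1-o(1)$, all sampling errors in this period are below $\delta$. The first such belief $p$ then lies in the annulus $\delta\le|p-x^*|\le C\delta$. It remains to reach $\mathcal G$ from there with probability bounded below.

In the complex coordinate, as $\delta\to0$,

$$\Psi^k(p)-\Psi^{k+2}(p)=(\mu/\lambda)^k\big(1-(\mu/\lambda)^2\big)(p-x^*)(1+o(1)).$$

By (11), the vectors for $k=1,2,3,4$ span four distinct lines. The tangent vectors whose image under $\Pi$ has two equal entries form only three lines. So for one of these $k$, the point $\tilde p=\Psi^k(p)$ is such that $\Pi(\tilde p-\Psi^2(\tilde p))$ has three distinct entries $d_1,d_2,d_3$.

Alternating long runs bring the beliefs arbitrarily close to $\tilde p$ and $\Psi(\tilde p)$. Say these belong to Alice and Bob respectively, with Bob having just finished his run. If that run is long enough, Alice's pending batch is close to $\Psi^2(\tilde p)$.

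Now let Alice update twice and then Bob once, with positive gaps $w_0,w_1,w_2$ summing to one. Bob's belief ends arbitrarily close to

$$\phi\Psi(\tilde p)+\lambda\sum_{j=0}^2w_j\,\Psi\big(\phi^j\tilde p+(1-\phi^j)\Psi^2(\tilde p)\big).$$

Up to positive row and column factors, the three vectors in this sum form the matrix $(e^{\phi^jd_i/\theta})_{i,j}$. This generalised Vandermonde matrix is nonsingular. As the gaps vary, the displayed point therefore fills an open triangle, which meets $\mathcal G$ by Lemma 5.

Fix a finite schedule that reaches $\mathcal G$. It still works under small changes of $p$ and of the gaps, and under small sampling errors. Its probability is thus bounded below independently of $N$. Finitely many schedules cover the annulus, and (S) completes the proof. ∎
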